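# An Augmented Lifting Method: √N Consecutive Positive Definite Systems at Nearly the Best Known Bit Cost of One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $T$ linear systems with a symmetric positive definite integer matrix of order $N$ having $\nu$ nonzero entries. Each right-hand side is revealed only after the preceding system has been solved. Suppose that the entries, the condition number, and the inverse of the tolerance are bounded by polynomials in $N$. The best known bound for one system of this class is $\widetilde O(\nu N)$ bit operations. We give a randomized recycling method that solves all $T$ systems in $\nu(N+T\sqrt N)N^{o(1)}$ bit operations, including all set-up work. The same bound holds if one row and the matching column change between solves, provided that every matrix satisfies the assumptions. The set-up rests on a new complexity bound for reducing lattice bases of bounded condition number.

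**Key words.** consecutive right-hand sides, recycling, bit complexity, lifting, lattice reduction

**AMS subject classifications.** 65F10, 65Y20, 68W30, 11Y16

## 1. Introduction

We study the total cost of solving

$$Ax^{(i)}=b^{(i)},\qquad i=1,\dots,T,$$

where $A$ is an $N\times N$ symmetric positive definite matrix with $\nu$ nonzero entries, and $b^{(i)}$ may depend in any way on the earlier answers. We count bit operations, so that stored vectors, orthogonalization, and extra precision are all paid for. The data are scaled to be integers, and an integer $\lambda$ is given such that

$$N\le 2^\lambda,\qquad \|A\|_\infty\le 2^\lambda,\qquad \|A^{-1}\|_\infty\le 2^\lambda. \tag{1.1}$$

In this introduction, $\lambda$, the length of the entries of $b^{(i)}$, and the number of correct bits required are all $O(\log N)$. Nothing else is assumed about the spectrum or the sparsity pattern.

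### 1.1. Some examples

Block methods need all right-hand sides at once, which is impossible in the following situations.

- In Newton's method with a frozen Jacobian and in inverse iteration, each solution determines the next right-hand side. These are among the motivations of Erhel and Guyomarc'h [6].
- Iterative refinement turns one system, to be solved to high accuracy, into a chain of systems to be solved to low accuracy.
- In active set methods and local design changes, the last solution also determines a modification of a few rows and columns of the matrix.

### 1.2. Previous work

The algorithms InitCG and AugCG of [6], which build on [19], keep $m$ conjugate directions from the first solve. The whole collection is used only to initialize each later solve, which then runs a short recurrence. The analysis is in exact arithmetic. The authors leave numerical stability and the choice of $m$ minimizing the running time open, and they name memory as the main obstacle. For a general spectrum, $m$ vectors lower the termination bound only to about $N-m$ steps, while the projection costs $Nm$ operations. The resulting bound per system is at least quadratic for every $m$.

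Over finite fields one can do better. When $\nu=O(N)$, the structured block Krylov spaces of Eberly, Giesbrecht, Giorgi, Storjohann, and Villard [4, 5] give a set-up in $\widetilde O(N^2)$ field operations and later solves in $\widetilde O(N^{3/2})$. Peng and Vempala [17] and Nie [16] carried block Krylov methods over to real systems. There a space of depth $t$ requires about $t$ times the working precision, so the stored block Hankel data occupy about $N^2$ bits. An explicit inverse also takes quadratic time to apply, however quickly it was computed.

For one system, Kelner [10] recently obtained $\widetilde O(\nu N)$ bit operations. He perturbs the matrix so that the steps of Dixon's $p$-adic lifting [3] become cheap, and solves the perturbed system exactly. Repeating this for $T$ systems costs $\widetilde O(T\nu N)$. Thus, for $\nu=O(N)$ and $T=\sqrt N$, none of these bounds for real systems is below $N^{5/2}$.

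### 1.3. Contribution

We present a method, called AugLift, whose total cost is

$$\nu\,(N+T\sqrt N)\,N^{o(1)}$$

bit operations (Theorem 5.3). For $\nu=O(N)$ and $T=\sqrt N$ this is $N^{2+o(1)}$. Only the set-up is randomized, and with probability at least $1-2^{-\sqrt N}$ it is valid for all right-hand sides simultaneously. Fast matrix multiplication is not used.

The set-up costs little more than one solve by [10], so it can be repeated often. This extends the bound to matrices that change in one row and column at each step, as long as they remain positive definite and keep the same bounds $\nu$ and $\lambda$ (Theorem 6.1). The set-up is also independent of the tolerance. Hence a single system can be solved to $\sqrt N$ digits in $\nu N^{1+o(1)}$ bit operations.

We start from Kelner's idea of lifting for a perturbed matrix. The exact solution typically has denominators about $N$ words long, and therefore needs about $N$ lifting steps. We make a relatively tiny change in the right-hand side, after which the denominators are only about $\sqrt N$ words long. As in [6], the stored data serve to initialize a short recurrence. The scheme is an integer counterpart of [4, 5], and its balance of time and memory is reminiscent of [8].

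Two results make this possible. The first provides a fast random block of $O(\sqrt N)$ vectors whose range always contains a suitable change. The second concerns the lattice basis needed to find the change. Its dimension $d$ and bit length $\beta$ are both about $\sqrt N$. Reducing it at the cost $O(d^{4+\epsilon}\beta^{1+\epsilon})$ of Neumaier and Stehlé [15] would take $N^{5/2}$ operations and cancel the gain for $T\le\sqrt N$. For the triangular bases that arise here, we prove the bound $d^3\beta^{1+o(1)}$, with a guarantee on every basis vector (Theorem 4.1). Faster bounds in [11, 18] rely on heuristic assumptions.

Section 2 recalls lifting and the classical tools we need. Section 3 constructs the seed block, and section 4 treats lattice reduction. Section 5 defines and analyzes AugLift. Section 6 covers varying matrices, memory, and limitations.

### 1.4. Notation

The transpose of $B$ is $B^*$, the scalar product is $(x,y)$, and $e_i$ is the $i$th unit vector. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean norm. A nearest integer vector to $y$ is $\lfloor y\rceil$, and

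$$\langle y\rangle=\|y-\lfloor y\rceil\|.$$

Congruences modulo a power of two are applied to fractions with odd denominators in the usual way. The symbol $\widetilde O$ hides polylogarithmic factors.

By appending an identity block and increasing $\lambda$ by at most $3$, we assume that $N=n^2$, that $n$ is a power of two, and that $\lambda\ge3$. Note that $\nu\ge N$.

## 2. Background

Set

$$P=2^{6\lambda},\qquad \Delta=2^{8\lambda},\qquad M=I+PA.$$

The determinant of $M$ is odd. Since $M\equiv I\pmod P$, a lifting step needs only one product by $A$.

**ALGORITHM 1. LIFT.**

> \* computes $M^{-1}v \bmod Q$, where $Q=P^t$;
> write $v\bmod Q=\sum_{j<t}v_jP^j$ with digits in $[0,P)$;
> $c_0=0$;
> **for** $j=0,\dots,t-1$ **do**
> &emsp; $z_j=(v_j+c_j)\bmod P$;
> &emsp; $c_{j+1}=(v_j+c_j-z_j)/P-Az_j$;
> **end do**
> return $\sum_{j<t}z_jP^j$.

**PROPOSITION 2.1.**

(a) *We have $\|M\|<\Delta$ and $\|M^{-1}\|\le1$. If $\|b\|\le2^{3\lambda}$, then $\|PM^{-1}b-A^{-1}b\|\le1/4$.*

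(b) *If $y\in M^{-1}\mathbb Z^N$ and $\langle y\rangle\le1/\Delta$, then $y\in\mathbb Z^N$. The group $\mathcal G=M^{-1}\mathbb Z^N/\mathbb Z^N$ has at most $\Delta^N$ elements.*

(c) *LIFT is correct and uses $\widetilde O(\nu\log Q)$ bit operations.*

*Proof.* We have $\|M\|\le1+2^{7\lambda}$. A Neumann series gives $\|PM^{-1}\|=\|(A+I/P)^{-1}\|\le2^{\lambda+1}$. Thus $A^{-1}b-PM^{-1}b=M^{-1}A^{-1}b$ has norm at most $2^{1-\lambda}$, which proves (a).

In (b), $M(y-\lfloor y\rceil)$ is an integer vector of norm less than one, so it vanishes. Consequently each of the $\Delta^N$ boxes of side $1/\Delta$ in the unit cube contains at most one element of $\mathcal G$.

For (c), multiply $v_j+c_j-Mz_j=Pc_{j+1}$ by $P^j$ and sum over $j$. By induction $\|c_j\|\le\Delta$, so each step uses numbers of $O(\lambda)$ bits. ∎

Besides softly linear arithmetic on integers and integer polynomials, we use four classical facts.

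- **(F1)** [23] Suppose that a residue modulo $Q$ equals a fraction with numerator at most $X$ in absolute value and with denominator at most $Y$ and prime to $Q$. If $2XY<Q$, the fraction is unique and can be found in $\widetilde O(\log Q)$ bit operations.
- **(F2)** [2] If every nonzero vector of a full lattice in $\mathbb R^s$ has Euclidean length at least $\delta$, its dual lattice contains $s$ independent vectors of length at most $s/\delta$.
- **(F3)** [21] A planar lattice basis with $\beta$-bit entries can be Gauss-reduced, and the transformation found, in $\widetilde O(\beta)$ bit operations. The new vectors attain the two successive minima, and the first Gram–Schmidt length is at most $2/\sqrt3$ times the second.
- **(F4)** [9, Chap. 10] Let $G$ be positive definite of order $d$. Cholesky factorization with unit roundoff $u$ succeeds if $d^2u\,\kappa_2(G)$ is below an absolute constant. The computed factor satisfies $\|R^*R-G\|_2=O(d^2u\|G\|_2)$.

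## 3. The seed block

Let $K\ge\Delta^{2n}$ be a power of $P$, to be fixed in section 5, and put

$$s=4n,\qquad Q=K^{60},\qquad \beta=\log_2Q.$$

We often absorb factors such as $8N$ or $2s$ into one power of $K$.

### 3.1. Construction

Cut a vector $y\in\mathbb R^N$ into $n$ slices $y_1,\dots,y_n\in\mathbb R^n$. Identify each slice with a polynomial of degree less than $n$. For $a=1,\dots,n$, draw independently and uniformly

$$u_a\in\{0,\dots,K^8-1\}^n,\qquad v_a\in\{0,\dots,K^3-1\}^n.$$

Define $U\in\mathbb Z^{N\times s}$ by letting $U^*y$ consist of

- the $n$ scalar products $(u_a,y_a)$;
- the $2n-1$ coefficients of the polynomial $\sum_a v_ay_a$;
- $n+1$ zeros.

The second group is a convolution hash, as in [14]. We have $\|U\|,\|U^*\|\le K^9$. By fast polynomial multiplication, both $U$ and $U^*$ can be applied to a vector with $O(\beta)$-bit entries in $\widetilde O(N\beta)$ bit operations.

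**DEFINITION 3.1.** *The block $U$ is good if, for every $y\in M^{-1}\mathbb Z^N$ with $\langle U^*y\rangle\le K^{-4}$, there is an integer $1\le h\le K$ such that $hy\in\mathbb Z^N$.*

**THEOREM 3.2.** *The block $U$ is good with probability at least $1-2^{-n}$.*

*Proof.* The properties considered depend only on the class of $y$ in $\mathcal G$. Call a slice $y_a$ *near-rational* if $\langle hy_a\rangle\le K^{-7}$ for some $1\le h\le K^2$. In that case let $h_a$ be the least such $h$, and put $z_a=\lfloor h_ay_a\rceil$. By minimality, no prime divides both $h_a$ and all entries of $z_a$. Let $h(y)$ be the least common multiple of the $h_a$, with $h(y)=1$ if there are none. We exclude two events.

*First event: some $y$ has $h(y)>K$ and $\langle U^*y\rangle\le K^{-4}$.*

Fix $y$ with $h(y)>K$. By adding near-rational slices one at a time, choose a set $S$ of them such that $q=\operatorname{lcm}_{a\in S}h_a$ satisfies $K<q\le K^3$. Condition on the $v_a$ with $a\notin S$, and put

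$$w=\sum_{a\in S}(q/h_a)\,z_av_a .$$

The polynomials $\sum_{a\in S}v_ay_a$ and $w/q$ differ by at most $NK^{-4}$ in each coefficient. Since $2(N+1)K^{-4}<1/q$, at most one value of $w\bmod q$ is compatible with $\langle U^*y\rangle\le K^{-4}$.

The map $(v_a)_{a\in S}\mapsto w$ is a homomorphism modulo $q$, and we claim that its image has at least $q^n$ elements. Let $\pi^j$ be a maximal prime power dividing $q$, and choose $a\in S$ with $\pi^j\mid h_a$. The polynomial $(q/h_a)z_a$ is nonzero modulo $\pi$, so multiplication by it is injective on polynomials modulo $\pi^j$. The image modulo $\pi^j$ therefore has at least $\pi^{jn}$ elements. The Chinese remainder theorem proves the claim.

Each coefficient of $v_a$ takes any given residue modulo $q$ with probability at most $2/q$. Hence $w$ takes any given value modulo $q$ with probability at most $2^Nq^{-n}$. Summing over $\mathcal G$, the first event has probability at most

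$$\Delta^N2^NK^{-n}\le(2/\Delta)^N.$$

*Second event.* For $k\ge1$, let $\mathcal B_k$ consist of the classes $y\in\mathcal G$ such that $k$ slices satisfy

$$\langle jy_a\rangle>K^{-7}\qquad(1\le j\le K), \tag{3.1}$$

and all other slices satisfy $\langle y_a\rangle\le K^{-6}$. The second event is that $\langle U^*y\rangle\le K^{-3}$ for some $y\in\bigcup_k\mathcal B_k$.

By Proposition 2.1(b), an element of $\mathcal B_k$ is determined by the positions of its $k$ slices and by the intervals of length $1/\Delta$ containing their entries modulo one. Thus $|\mathcal B_k|\le(n\Delta^n)^k$.

For a slice satisfying (3.1), let $\theta=(u_a,y_a)$ and

$$F=\Big|\frac1K\sum_{j=0}^{K-1}\exp(2\pi \mathrm i\, j\theta)\Big|^2 .$$

If $\langle\theta\rangle\le K^{-3}$, then $F\ge1/2$. For $1\le j<K$, summing the geometric series in a coordinate that realizes (3.1) gives

$$|\mathbb E\exp(2\pi \mathrm i\, j\theta)|\le\frac1{2K^8K^{-7}}=\frac1{2K}.$$

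Hence $\mathbb EF\le3/(2K)$, and $\langle\theta\rangle\le K^{-3}$ has probability at most $3/K$. The $u_a$ are independent, so the second event has probability at most

$$\sum_{k\ge1}(3n\Delta^n/K)^k\le6n\Delta^{-n}.$$

The two probabilities add up to less than $2^{-n}$. Suppose that neither event occurs, and let $\langle U^*y\rangle\le K^{-4}$. Then $h=h(y)\le K$, and $y'=hy$ satisfies $\langle U^*y'\rangle\le K^{-3}$. On the near-rational slices of $y$ we have $\langle y'_a\rangle\le K^{-6}$. On every other slice, $y'$ satisfies (3.1). As the second event does not occur, there is no such other slice. Proposition 2.1(b) now gives $y'\in\mathbb Z^N$. ∎

### 3.2. The projected matrix

Define

$$\Gamma=U^*M^{-1}U,\qquad \Lambda=\{f\in\mathbb Z^s:\ \Gamma f\in\mathbb Z^s\}.$$

The matrix $\Gamma$ is symmetric and rational, with odd denominators, and $\|\Gamma\|\le K^{18}$. By symmetry, $\Lambda$ and $\mathbb Z^s+\Gamma\mathbb Z^s$ are dual lattices.

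**PROPOSITION 3.3.** *Let $U$ be good.*

(a) *There is an integer $1\le\mu_0\le K$ such that $\mu_0y\in\mathbb Z^N$ whenever $y\in M^{-1}\mathbb Z^N$ and $U^*y\in\mathbb Z^s$.*

(b) *The lattice $\Lambda$ contains $s$ independent vectors of norm at most $K^5$. It is generated by its vectors of norm at most $K^6$, and every class of $\mathbb Z^s/\Lambda$ has a representative of norm at most $K^6$.*

(c) *Let $r\in\mathbb Z^N$ and $g\in\mathbb Z^s$ have norm at most $K^{40}$, and suppose that $g\equiv U^*M^{-1}r\pmod Q$. Then $g=U^*M^{-1}r$, and $M^{-1}r$ can be computed exactly in $\widetilde O(\nu\beta)$ bit operations.*

*Proof.* (a) These vectors $y$ form a subgroup of $\mathcal G$ in which every element has order at most $K$. The exponent of a finite abelian group is the order of one of its elements.

(b) Let $v=z+\Gamma c$ with $z,c\in\mathbb Z^s$ and $\|v\|\le K^{-4}$. Applying Definition 3.1 to $M^{-1}Uc$ shows that $hv$ is an integer vector for some $1\le h\le K$. Hence $v=0$. By (F2), $\Lambda$ contains $s$ independent vectors of length at most $sK^4\le K^5$. Reduction modulo these vectors gives the other two statements.

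(c) Let $f\in\Lambda$ with $\|f\|\le K^5$. By (a), $\mu_0M^{-1}Uf$ is an integer vector. Since $M$ is symmetric,

$$\mu_0\,(f,\ g-U^*M^{-1}r)=\mu_0(f,g)-(\mu_0M^{-1}Uf,\ r).$$

The right side is an integer of absolute value at most $sK^{46}+NK^{55}<Q$. The left side is congruent to zero modulo $Q$. Both therefore vanish. This holds for $s$ independent vectors $f$, so $g=U^*M^{-1}r$.

By (a) again, the entries of $M^{-1}r$ have denominators at most $K$ and numerators at most $K^{41}$ in absolute value. They are recovered by LIFT followed by (F1). ∎

Part (c) is our termination criterion. If the $s$ projections of the lifted solution are small modulo $Q$, then no further lifting steps are needed.

## 4. Reduce algorithm

We measure the quality of a lattice basis $B$ of order $d$, in the manner of Seysen [22], by

$$\operatorname{def}(B)=\max_i\|Be_i\|_2\,\|e_i^*B^{-1}\|_2 .$$

This quantity controls Babai's rounding procedure [1]. For every $t\in\mathbb R^d$ and $v\in B\mathbb Z^d$,

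$$\big\|t-B\lfloor B^{-1}t\rceil\big\|_2\le d\,\operatorname{def}(B)\,\|t-v\|_2, \tag{4.1}$$

because the $i$th entry of $B^{-1}t$ lies within $\|e_i^*B^{-1}\|_2\|t-v\|_2$ of an integer.

An upper triangular matrix $R$ with positive diagonal is *size-reduced* if $|r_{ij}|\le r_{ii}/2$ for $i<j$.

**THEOREM 4.1.** *There is an explicit function $D$, with $\log D(d)=d^{1+o(1)}$, for which the following holds. Let $d\ge2$ be a power of two and let $\beta\ge d$. Let $B_0$ be a size-reduced integer matrix of order $d$ with diagonal entries in $[1,2^\beta]$. A deterministic algorithm finds, in $d^3\beta^{1+o(1)}$ bit operations, a unimodular matrix $Z$ and its inverse, both with $O(\beta)$-bit entries, such that $\operatorname{def}(B_0Z)\le D(d)$.*

The proof occupies the rest of this section. Recursion on overlapping blocks is a known way to accelerate the LLL algorithm [13]; see [11, 12, 15, 18]. Block reduction was analyzed as a linear dynamical system in [7]. That analysis bounds the first vector in terms of the determinant, which is not enough for (4.1). We use a potential on pairs of indices, which controls all ratios of an earlier to a later Gram–Schmidt length.

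### 4.1. Construction of Reduce

The *profile* of a nonsingular matrix $B$ consists of the logarithms of its Gram–Schmidt lengths:

$$\ell_i(B)=\ln\min\{\|Bx\|_2:\ x_i=1,\ x_j=0\text{ for }j>i\}.$$

Put $\operatorname{drop}(B)=\max_{i\le j}(\ell_i-\ell_j)$.

A size-reduced $R$ of order $p$ is its diagonal times a unit triangular matrix whose inverse has norm at most $(3/2)^{p-1}$. Column $i$ of $R$ is thus bounded in terms of the $r_{jj}$ with $j\le i$, and row $i$ of $R^{-1}$ in terms of the $1/r_{jj}$ with $j\ge i$. This gives

$$\operatorname{def}(R)\le\sqrt p\,(3/2)^{p-1}\exp(\operatorname{drop}R)\le2^p\exp(\operatorname{drop}R). \tag{4.2}$$

Write $B\approx_\varepsilon C$ if $e^{-\varepsilon}\|Cx\|_2\le\|Bx\|_2\le e^{\varepsilon}\|Cx\|_2$ for all $x$. This relation is preserved by multiplication on the right, and the errors add under composition. It implies that the two profiles differ by at most $\varepsilon$ in each entry, and that $\operatorname{def}(B)\le e^{2\varepsilon}\operatorname{def}(C)$.

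To *normalize* $C$, we compute a triangular $\widehat R\approx_\varepsilon C$ by Cholesky factorization of $C^*C$. We then size-reduce $\widehat R$ exactly. The result is a unit upper triangular integer matrix $S$ and a size-reduced matrix $R=\widehat RS\approx_\varepsilon CS$. The factor $S$ does not change the profile.

Let $H=\lceil\sqrt{\log_2d}\,\rceil$ and $k_0=2^H$.

**ALGORITHM 2. REDUCE.**

> \* input: a size-reduced $R$ of order $p$; output: a unimodular $Z$;
> **if** $p=2$ **then**
> &emsp; find $Y$ such that $RY$ is Gauss-reduced;
> &emsp; normalize $RY$, obtaining $S$ and a new $R$; return $YS$;
> **end if**
> \* Initialization;
> $k=\min(k_0,p/2)$; $Z=I$;
> $J=1+\lceil\log_2\beta\rceil\,\lceil192(k+1)^2\ln p\rceil$;
> cut the indices into $2k$ consecutive blocks of equal length;
> let cell $c$ be the union of blocks $c$ and $c+1$;
> \* Iteration;
> **for** $\tau=1,\dots,J$ **do**
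> &emsp; **for** $1\le c\le2k-1$ with $c\equiv\tau\pmod2$ **do**
> &emsp;&emsp; $Z_c=$ REDUCE(diagonal block of $R$ on cell $c$);
> &emsp; **end do**
> &emsp; let $Y$ be block diagonal, with these $Z_c$ and the identity elsewhere;
> &emsp; normalize $RY$, obtaining $S$ and a new $R$; $Z=ZYS$;
> **end do**
> return $Z$.

We apply REDUCE to $B_0$, and call one pass through the outer loop a *phase*. The recursion has depth at most $H$, and its shape depends only on $d$ and $\beta$. A call of order $p$ makes $O(k^3\log^2\beta)$ calls of order $p/k$. Since $d\le\beta$, the number of calls of order $p$ is at most

$$(d/p)^3\,\big(O(\log^2\beta)\big)^H=(d/p)^3\beta^{o(1)}. \tag{4.3}$$

Also $J=\beta^{o(1)}$. The total number $\mathcal N$ of normalizations is therefore at most $d^3\beta^{o(1)}$. We choose

$$\varepsilon=\frac1{16d^2(2\mathcal N+1)}.$$

### 4.2. Rounding errors and cost

**LEMMA 4.2.** *The algorithm can be run with numbers of $O(\beta)$ bits, in $d^3\beta^{1+o(1)}$ bit operations. Suppose that a call with input $R_{\rm in}$ and output $Z$ performs $t$ normalizations, nested ones included. Then, for all real $\sigma$,*

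$$\sum_i\exp\big(\sigma\ell_i(R_{\rm in}Z)\big)\le\exp(2|\sigma|t\varepsilon)\sum_i\exp\big(\sigma\ell_i(R_{\rm in})\big). \tag{4.4}$$

*Proof.* We use induction along the execution. If $p=2$, a shortest lattice vector has length between $\min(r_{11},r_{22})$ and $r_{11}$. The sum $\ell_1+\ell_2$ is preserved, so (4.4) follows by convexity.

If $p>2$, the matrix $RY$ is block upper triangular. On a treated cell, its profile is that of the diagonal block of $R$ multiplied by $Z_c$. Elsewhere the profile is unchanged. Thus (4.4) for the subcalls applies cell by cell. The $J$ normalizations of the call itself contribute a factor $\exp(|\sigma|J\varepsilon)$. After $\tau$ phases,

$$R\approx_{\tau\varepsilon}R_{\rm in}Z, \tag{4.5}$$

so passing from the last $R$ to $R_{\rm in}Z$ contributes the same factor again. This proves (4.4).

Letting $\sigma\to\pm\infty$ shows that all profiles met during the run stay within $2\mathcal N\varepsilon$ of the initial range. Hence all diagonal entries lie in $[1/2,2^{\beta+1}]$. Since the matrices $R$ are size-reduced and $d\le\beta$, they and their inverses have norm $2^{O(\beta)}$. The constant is absolute, and in particular independent of the depth. By (4.5), and by (F3) when $p=2$, the same holds for the matrices $Z$, $Y$, and $RY$.

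By (F4), a Cholesky factorization with $O(\beta)$ bits, rounded to a fixed dyadic grid of mesh $2^{-O(\beta)}$, therefore attains accuracy $\varepsilon$. We size-reduce the columns from left to right. Each subtraction of an already reduced column replaces $\max_i|r_{ij}|/r_{ii}$ by at most $3/2$ times this quantity plus $1/4$. The intermediate numbers thus have $O(\beta+p)=O(\beta)$ bits.

A phase costs $\widetilde O(p^3\beta)$ apart from its subcalls, and a call of order two costs $\widetilde O(\beta)$. Summing with (4.3) gives the stated cost. ∎

### 4.3. Convergence

Define $\gamma(2)=2$ and $\gamma(p)=37k\,\gamma(p/k)\ln p$, with $k$ as in Algorithm 2. The product of the values of $k$ along the recursion is $d/2$, so

$$\gamma(d)\le d\,(37\ln d)^H=d^{1+o(1)}.$$

**LEMMA 4.3.** *A call of order $p$ returns $Z$ with $\operatorname{drop}(R_{\rm in}Z)\le\gamma(p)-1$.*

*Proof.* For $p=2$ this follows from (F3). Let $p\ge4$ and $\gamma'=\gamma(p/k)$. Add empty blocks numbered $0$ and $2k+1$. The cells $0\le c\le2k$ of either parity then partition the indices.

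After phase $\tau$, the drop inside each cell of the parity of $\tau$ is at most $\gamma'$. For a treated cell this is the induction hypothesis, with an error of at most $2\varepsilon$. The end cells $0$ and $2k$ lie inside cells treated one phase earlier, so their error is at most $4\varepsilon$.

Fix $0<\sigma\le1/(4k\gamma')$. With the profile after phase $\tau$, and for cells of the parity of $\tau$, put

$$W_c=\sum_{i\in\text{cell }c}\exp(\sigma\ell_i),\qquad V_c=\sum_{i\in\text{cell }c}\exp(-\sigma\ell_i),$$

$$\Psi_\tau=\sum_{c<c'}W_cV_{c'}\,\varphi\Big(\frac{c'-c}2\Big),\qquad \varphi(g)=g(2k+2-g).$$

The function $\varphi$ increases on $[0,k+1]$ and vanishes at zero. For $1\le g\le k+1$ it satisfies $1\le\varphi(g)\le(k+1)^2\le p^2$. We claim that

$$\Psi_{\tau+1}\le e^{-\alpha}\Psi_\tau+2p^4,\qquad \alpha=\frac1{8(k+1)^2}. \tag{4.6}$$

First regroup the same profile into cells of the other parity. The left block of cell $c$ goes to cell $c-1$, and its right block goes to cell $c+1$. Pairs of indices from the same old cell contribute at most $(p^2/2)\exp(\sigma\gamma')p^2\le p^4$ to the regrouped potential.

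Now consider two old cells $c<c'$, and let $g=(c'-c)/2$, so that $1\le g\le k$. Let $a$ be the fraction of $W_c$ carried by the left block of $c$. Let $b$ be the fraction of $V_{c'}$ carried by the right block of $c'$. The nonempty blocks have equal lengths and the drop in each cell is at most $\gamma'$, so

$$a,b\le\frac{\exp(\sigma\gamma')}{1+\exp(\sigma\gamma')}\le\frac12+\frac1{16k}.$$

This also holds at the ends, since $a=0$ if $c=0$ and $b=0$ if $c'=2k$.

After regrouping, these two cells contribute $W_cV_{c'}\,\mathbb E\varphi(g+\xi)$. Here $\xi+1$ is the sum of two independent Bernoulli variables with means $a$ and $b$. Since $\varphi$ is increasing, we may replace both means by their upper bound. Then $\mathbb E\xi=1/(8k)$ and $\mathbb E\xi^2\ge1/2$, whence

$$\mathbb E\varphi(g+\xi)=\varphi(g)+(2k+2-2g)\,\mathbb E\xi-\mathbb E\xi^2\le\varphi(g)-\frac14\le(1-2\alpha)\varphi(g).$$

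The regrouped potential is thus at most $(1-2\alpha)\Psi_\tau+p^4$. By (4.4), phase $\tau+1$ multiplies each of its factors $W$ and $V$ by at most $\exp((2\mathcal N+1)\varepsilon)\le e^{\alpha/2}$. This proves (4.6).

Suppose that the drop of $R$ is at most $G>0$ after some phase. The algorithm does not depend on $\sigma$, so we may choose

$$\sigma=\min\Big(\frac1{4k\gamma'},\ \frac{20\ln p}{G}\Big).$$

At that moment $\Psi\le p^4\exp(\sigma G)\le p^{24}$. After $\lceil192(k+1)^2\ln p\rceil$ further phases, (4.6) gives

$$\Psi\le1+4p^4/\alpha\le1+32p^6\le p^9.$$

For $i<j$ in different cells, this implies $\ell_i-\ell_j\le9(\ln p)/\sigma$. Inside a cell the difference is at most $\gamma'$. The drop is therefore now at most

$$\max(36k\gamma'\ln p,\ G/2).$$

After the first phase we may take $G=2\beta$. Repeating the argument $\lceil\log_2\beta\rceil$ times shows that the last $R$ has drop at most $36k\gamma'\ln p$. By (4.5), the drop of $R_{\rm in}Z$ exceeds this by at most $2J\varepsilon$, and so is at most $\gamma(p)-1$. ∎

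*Proof of Theorem 4.1.* By Lemma 4.3 and (4.5), the last $R$ of the outermost call has drop at most $\gamma(d)$. Then (4.2) and (4.5) give

$$\operatorname{def}(B_0Z)\le D(d):=2^{d+1}\exp(\gamma(d)).$$

Lemma 4.2 gives the cost, and its proof bounds the entries of $Z$ and $Z^{-1}$. We obtain $Z^{-1}$ by elimination with odd pivots modulo a sufficiently large power $2^{O(\beta)}$, in $\widetilde O(d^3\beta)$ bit operations. ∎

## 5. AugLift algorithm

Put $d=2s=8n$. Let $K$ be the least power of $P$ that is at least $\max(\Delta^{2n},D(d))$. Then

$$d\le\beta\le N^{1/2+o(1)}\lambda. \tag{5.1}$$

### 5.1. Set-up

Let $\Gamma_Q$ be the residue of $\Gamma$ modulo $Q$ with entries in $(-Q/2,Q/2]$. The size-reduced matrix

$$B_0=\begin{pmatrix}QI&\Gamma_Q\\0&K^{24}I\end{pmatrix}$$

is a basis of the lattice

$$\mathcal L=\{(g;\,K^{24}f):\ f,g\in\mathbb Z^s,\ g\equiv\Gamma f\pmod Q\},$$

where $(\cdot\,;\cdot)$ denotes two stacked vectors.

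**ALGORITHM 3. SETUP.**

> draw $U$;
> compute $\Gamma_Q$ by applying LIFT, and then $U^*$, to each column of $U$;
> compute $Z$ and $Z^{-1}$ for $B_0$ by Theorem 4.1; $B=B_0Z$;
> $\mu=1$;
> **for** each column $(g;K^{24}f)$ of $B$ with Euclidean length at most $K^{32}$ **do**
> &emsp; compute $M^{-1}Uf$ by LIFT and (F1);
> &emsp; replace $\mu$ by its least common multiple with the denominators found;
> **end do**
> store $U$, $Z$, $Z^{-1}$, and $\mu$.

The algorithm stops with failure if a reconstruction fails or if $\mu$ exceeds $K$.

**PROPOSITION 5.1.** *If $U$ is good, then SETUP does not fail, and $\mu M^{-1}Uf\in\mathbb Z^N$ for every $f\in\Lambda$.*

*Proof.* For a selected column, Proposition 3.3(c) applies with $r=Uf$, since $\|Uf\|\le K^{17}$. Hence $f\in\Lambda$ and the reconstruction succeeds. By Proposition 3.3(a), $\mu$ divides $\mu_0\le K$.

Conversely, let $f\in\Lambda$ with $\|f\|\le K^6$. The vector $(\Gamma f;K^{24}f)$ belongs to $\mathcal L$ and has length at most $K^{31}$. If its $i$th coordinate in the basis $B$ is nonzero, then $\|e_i^*B^{-1}\|_2\ge K^{-31}$. Since $\operatorname{def}(B)\le K$, column $i$ has length at most $K^{32}$ and was selected. Thus $f$ is an integer combination of the selected vectors. By Proposition 3.3(b), the selected vectors generate $\Lambda$. ∎

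### 5.2. Solution of a new system

**ALGORITHM 4. AUGLIFT.**

> \* approximate solution of $Ax=b$, for $b\in\mathbb Z^N$ with $\|b\|\le2^{3\lambda}$;
> \* Initialization;
> $r_0=\mu K^{24}Pb$;
> $w=U^*\,\mathrm{LIFT}(r_0)\bmod Q$;
> let $c$ be the last $s$ entries of $Z\lfloor Z^{-1}(w;0)/Q\rceil$;
> $r=r_0-Uc$;
> \* Iteration;
> recover $y=M^{-1}r$ from $\mathrm{LIFT}(r)$ by (F1);
> return $x=\lfloor y/(\mu K^{24})\rceil$.

**THEOREM 5.2.** *If $U$ is good, then for every $b\in\mathbb Z^N$ with $\|b\|\le2^{3\lambda}$, AUGLIFT returns an integer vector $x$ with $\|x-A^{-1}b\|\le1$. It uses $\widetilde O(\nu\beta)$ bit operations.*

*Proof.* We first show that a small correction exists. Since $P\|b\|\le K$, we have $\|r_0\|\le K^{26}$. For $f\in\Lambda$, Proposition 5.1 gives

$$(f,\ U^*M^{-1}r_0)=(\mu M^{-1}Uf,\ K^{24}Pb)\in\mathbb Z.$$

So $U^*M^{-1}r_0$ lies in the dual lattice $\mathbb Z^s+\Gamma\mathbb Z^s$. Write

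$$U^*M^{-1}r_0=g_0+\Gamma c_0,\qquad g_0,c_0\in\mathbb Z^s.$$

Changing $c_0$ by an element of $\Lambda$ keeps $g_0$ integral. By Proposition 3.3(b), we may therefore assume that $\|c_0\|\le K^6$, and then $\|g_0\|\le K^{35}+K^{24}$. The vector $(w-g_0;K^{24}c_0)$ belongs to $\mathcal L$. Its Euclidean distance from $t=(w;0)$ is at most $K^{36}$.

We now bound the computed correction. Since $B^{-1}t=Z^{-1}(w;0)/Q$, the vector $c$ of the algorithm satisfies

$$t-B\lfloor B^{-1}t\rceil=(g;\,-K^{24}c)$$

for an integer vector $g$ with

$$g\equiv w-\Gamma c\equiv U^*M^{-1}r\pmod Q.$$

By (4.1), this difference has length at most $dK^{37}\le K^{38}$. Therefore

$$\|g\|\le K^{38},\qquad\|c\|\le K^{14},\qquad\|Uc\|\le K^{23},\qquad\|r\|\le K^{27}.$$

Proposition 3.3(c) applies, so $y=M^{-1}r$ is recovered exactly. Finally,

$$\frac{y}{\mu K^{24}}=PM^{-1}b-\frac{M^{-1}Uc}{\mu K^{24}}.$$

The first term is within $1/4$ of $A^{-1}b$ by Proposition 2.1(a). The second has norm at most $1/K$, and rounding adds at most $1/2$.

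The work consists of two calls to LIFT, one product by each of $U$, $U^*$, $Z$, and $Z^{-1}$, and $O(N)$ scalar operations and reconstructions. All numbers have $O(\beta)$ bits, and $d^2=64N$. The total is $\widetilde O(\nu\beta)$. ∎

### 5.3. Total cost

**THEOREM 5.3.** *Let $A$ be a symmetric positive definite integer matrix of order $N$, with $\nu$ nonzero entries, satisfying (1.1). SETUP uses*

$$\nu N\lambda\,(N\lambda)^{o(1)}$$

*bit operations and stores $N^{3/2+o(1)}\lambda$ bits. With probability at least $1-2^{-\sqrt N}$, the following holds simultaneously for all integers $L\ge\lambda$ and all $b\in\mathbb Z^N$ with $\|b\|\le2^L$. From $A$ and the stored data, a vector $x$ with $\|x-A^{-1}b\|\le2^{-L}$ is computed deterministically in*

$$\nu\sqrt N\,L\,(NL)^{o(1)}$$

*bit operations. In particular, $T$ such systems, chosen adaptively, cost $\nu(N\lambda+T\sqrt N L)(NL)^{o(1)}$ bit operations in all.*

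*Proof.* Apart from the reduction and the product $B_0Z$, SETUP performs $O(n)$ liftings, products by $U$ or $U^*$, and reconstructions of a vector. These cost $\widetilde O(n\nu\beta)$. The reduction and the product cost $n^3\beta^{1+o(1)}$, and $n^3\le n\nu$. The stored data have $O(N\beta)$ bits. The first claims follow from (5.1), and the probability comes from Theorem 3.2.

Higher accuracy is obtained by iterative refinement. Write

$$2^Lb=\sum_{j=0}^{q}b_j2^{\lambda(q-j)},\qquad b_j\in\mathbb Z^N,\quad\|b_j\|\le2^\lambda,\quad q=O(L/\lambda).$$

Starting from $r_{-1}=0$, compute

$$x_j=\mathrm{AUGLIFT}(2^\lambda r_{j-1}+b_j),\qquad r_j=2^\lambda r_{j-1}+b_j-Ax_j.$$

By induction and Theorem 5.2, $\|A^{-1}r_j\|\le1$. Hence $\|r_j\|\le2^\lambda$, and the next input has norm at most $2^{3\lambda}$.

The vector $x=2^{-L}\sum_jx_j2^{\lambda(q-j)}$ satisfies $b-Ax=2^{-L}r_q$, which gives the error bound. The cost is that of $O(L/\lambda)$ calls to AUGLIFT. ∎

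## 6. Practical considerations

### 6.1. Varying matrices

We combine Theorem 5.3 with the Woodbury formula and periodic rebuilding, a standard device in dynamic matrix inversion [20].

**THEOREM 6.1.** *Let $A^{(1)},\dots,A^{(T)}$ be symmetric positive definite integer matrices of order $N$, each with at most $\nu$ nonzero entries and each satisfying (1.1). Suppose that $A^{(i)}$ is obtained from $A^{(i-1)}$ by changing $\rho_i$ specified rows and the matching columns, and put $\rho=\sum_i\rho_i$. Let $L\ge\lambda$, and let $b^{(i)}\in\mathbb Z^N$ satisfy $\|b^{(i)}\|\le2^L$. Matrices and right-hand sides may depend on earlier answers. With probability at least $1-T2^{-\sqrt N}$, all systems $A^{(i)}x=b^{(i)}$ are solved in turn, with error at most $2^{-L}$, in*

$$\nu\,\big(N+(T+\rho)\sqrt N\big)\,L\,(NL)^{o(1)}$$

*bit operations.*

*Proof.* Run SETUP for the first matrix. Run it again for the current matrix, with fresh random bits, whenever more than $\sqrt N$ row changes have accumulated. There are at most $\min(T,1+\rho/\sqrt N)$ runs. Each has conditional failure probability at most $2^{-\sqrt N}$, and their total cost is within the bound.

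Let $A_0$ be the matrix of the last run and $A$ the current matrix. The change of a row and a column is a sum of two integer matrices of rank at most one. Thus $A=A_0+XY^*$, where $X$ and $Y$ have at most $2\sqrt N$ columns and $O(\lambda)$-bit entries. Put $W=A_0^{-1}X$ and $C=I+Y^*W$. For $w=A_0^{-1}b$,

$$A^{-1}b=w-WC^{-1}Y^*w,\qquad C^{-1}=I-Y^*A^{-1}X.$$

If $\|b\|\le2^{3\lambda}$, all quantities in these formulas, including $C^{-1}$, have norm $2^{O(\lambda)}$. It therefore suffices to know $W$ and $w$ to $O(\lambda)$ bits to obtain $A^{-1}b$ within $1/2$.

Each new column of $W$ takes one solve with $A_0$ at that precision. The new row and column of $C$ take $\widetilde O(N^{3/2}\lambda)$ bit operations. For a right-hand side we need one solve with $A_0$, products by $W$ and $Y^*$, and a solve with $C$. By (F4), applied to the normal equations, the last step costs $\widetilde O(N^{3/2}\lambda)$.

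Since $N^{3/2}\le\nu\sqrt N$, rounding the result gives the accuracy of Theorem 5.2 for the current matrix at cost $\nu\sqrt N\lambda(N\lambda)^{o(1)}$. The refinement in the proof of Theorem 5.3 completes the argument. ∎

### 6.2. Memory requirements

SETUP can lift one column at a time, and REDUCE keeps a bounded number of matrices at each level. Apart from $A$, the workspace is therefore $\widetilde O(N\beta)$ bits, including during the set-up. For $\lambda=O(\log N)$, this is the storage of $N^{1/2+o(1)}$ vectors.

### 6.3. Limitations

The method needs exact integer products by $A$. It cannot be used with an operator that is available only up to rounding errors.

It also takes no advantage of a favorable spectrum. If the condition number $\kappa$ is much smaller than $N$, the classical bound of about $\sqrt\kappa$ iterations per digit is better.

The powers of $K$ and the number of phases were chosen to keep the proofs short, and the resulting constants are large. Our results are asymptotic, and we report no numerical experiments.

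## 7. Conclusion

The goal of [6] was to make later solves cheaper than the first, in total running time and with moderate memory. We have shown that this is possible in bit complexity for every positive definite integer matrix with polynomially bounded entries and condition number, measured against the best known bound for that class. Up to factors $N^{o(1)}$, the set-up costs $N$ matrix-vector products, each later system costs $\sqrt N$ products, and the memory is that of $\sqrt N$ vectors. The same amortized cost allows one row and column to change at every step, within the same class.

We do not know whether $\sqrt N$ products per system is optimal for explicitly given sparse matrices, or whether the factors $N^{o(1)}$ can be made polylogarithmic.
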